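# Caffarelli's contraction theorem in the complex domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Caffarelli, the condition $\nabla^2W\succeq\alpha I$ makes the optimal transport map from the standard Gaussian measure to $\exp(-W)$ Lipschitz with constant $\alpha^{-1/2}$. We show that if the real part of the Hessian satisfies this condition in a complex tube of radius $r$, then the map extends holomorphically to the tube of radius $cr\sqrt\alpha$, with the same Lipschitz constant. Here $c$ is universal, and no upper bound on $\nabla^2W$ is needed. We deduce dimension-free bounds on all derivatives of the map, and a Harnack inequality for the gap in Caffarelli's bound. We also treat matrix curvature bounds and a class of non-Gaussian sources.

## 1 Introduction

Our starting point is a theorem of Caffarelli [3].

**Theorem 1 (Caffarelli).** *Suppose that the probability densities $P=\exp(-V)$ and $Q=\exp(-W)$ on $\mathbb R^d$ are smooth, that $\nabla^2V\preceq\beta I$, and that $\nabla^2W\succeq\alpha I\succ0$. Then the Brenier potential $\varphi$ from $P$ to $Q$ satisfies $\nabla^2\varphi\preceq\sqrt{\beta/\alpha}\,I$.*

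The Brenier potential is the convex function whose gradient pushes $P$ forward to $Q$. Chewi and Pooladian [5] proved Theorem 1 by writing the Hessian of the entropically regularized potential as a covariance matrix. They also found an extremal property. If $\nabla^2V\preceq A^{-1}$ and $\nabla^2W\succeq B^{-1}$ for commuting $A,B\succ0$, then $\nabla^2\varphi$ is everywhere dominated by the Hessian of the potential from $\mathcal N(0,A)$ to $\mathcal N(0,B)$.

Two features of their argument point away from the real axis. First, the higher derivatives of the regularized potential are cumulants, and the usual way to bound all cumulants at once is to make the parameter complex. Second, their argument repeatedly adds and inverts matrices, and both operations preserve complex symmetric matrices with positive real part. We therefore ask: *if the curvature hypotheses hold at complex points, is the Gaussian map still extremal at complex points?*

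The answer is yes, on a tube that is smaller by a universal factor. Write $\mathcal T_r=\{z\in\mathbb C^d:|\operatorname{Im}z|<r\}$. The simplest case of our result is the following.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Let $P=\mathcal N(0,I)$ and $Q=\exp(-W)$, where $W$ extends holomorphically to $\mathcal T_r$ with $\operatorname{Re}\nabla^2W\succeq\alpha I\succ0$. Then $\nabla\varphi$ extends to a holomorphic, injective, $\alpha^{-1/2}$-Lipschitz map on $\mathcal T_{cr\sqrt\alpha}$.*

The Hessian of $W$ may be unbounded, as it is for Poisson regression posteriors and lattice $\phi^4$ measures. Section 4 gives the consequences at real points. There, every higher derivative of $\varphi$ is bounded by the gap $\alpha^{-1/2}I-\nabla^2\varphi$ at the same point, with constants free of the dimension.

Recent extensions of Theorem 1 remove the commutativity assumption [10], bound traces and other convex functions of the Hessian [2, 8], and cover new classes of measures [1, 11, 12]. These results concern the Hessian at real points. For higher derivatives, elliptic theory gives real analyticity [6, 15], with local and dimension-dependent constants. Kolesnikov [14] adapted Calabi's third-order computation [4] to optimal transport, working with Hilbert–Schmidt norms. Dimension-free concentration for the logarithms of the eigenvalues of $\nabla^2\varphi$ is proved in [13], and rigidity and stability of Theorem 1 in [7]. Among non-optimal maps, the heat flow map has dimension-free second-order bounds [9], and triangular maps have quantitative holomorphic extensions [18]. We know of no earlier dimension-free radius of analyticity for the optimal map, or of a complex form of Theorem 1.

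Our proof is a complex version of Calabi's estimate. Its operator is modelled on damped parallel transport in the Hessian metric studied in [14]. The new points are to measure third derivatives against the gap, and to work on the sublevel sets of $\operatorname{Im}z\cdot\operatorname{Im}\nabla\varphi(z)$. With these choices, the terms that could grow with the dimension cancel or have a favourable sign.

## 2 Background

### 2.1 Notation and assumptions

For $a,b\in\mathbb C^d$, the product $a\cdot b=\sum a_jb_j$ is bilinear and $|a|^2=\bar a\cdot a$. Matrix norms are operator norms. Real and imaginary parts are taken entrywise. If $S$ is complex symmetric, then
$$\operatorname{Re}(\bar a\cdot Sa)=\bar a\cdot(\operatorname{Re}S)a,\qquad \|S\|=\max_{|a|=1}|a\cdot Sa|,$$
the second identity by polarization. For $G\succ0$, let $\mathcal T_r(G)=\{z:|G^{1/2}\operatorname{Im}z|<r\}$.

Throughout, $P=\exp(-V)$ and $Q=\exp(-W)$ are probability densities, with $V,W:\mathbb R^d\to\mathbb R$ convex and real analytic.

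### 2.2 Optimal transport

Under these assumptions, $\nabla\varphi$ is a smooth diffeomorphism of $\mathbb R^d$ [6] satisfying
$$\det\nabla^2\varphi=\exp\bigl(W(\nabla\varphi)-V\bigr).\tag{1}$$
As a smooth solution of an analytic elliptic equation, $\varphi$ is real analytic [15]. If targets $Q_j$ converge weakly to $Q$ with bounded second moments, then the corresponding maps converge in $P$-probability [17, Corollary 5.23].

For $A,B\succ0$, let $G$ be the positive definite solution of $GAG=B$. The optimal map from $\mathcal N(0,A)$ to $\mathcal N(0,B)$ is $x\mapsto Gx$.

**Theorem 3** ([5] when $AB=BA$; [10, Theorem 5.5] in general). *If $\nabla^2V\preceq A^{-1}$ and $\nabla^2W\succeq B^{-1}$ on $\mathbb R^d$, then $\nabla^2\varphi\preceq G$ on $\mathbb R^d$.*

### 2.3 Carathéodory's inequality

**Lemma 1.** *Let $\Phi$ be a holomorphic function from the disc $\{|\zeta|<b\}$ to the complex symmetric matrices, with $\operatorname{Re}\Phi\succeq0$. Then for $k\in\mathbb C^d$ and $m\ge1$,*
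$$|k\cdot\Phi^{(m)}(0)k|\le2\,m!\,b^{-m}\;\bar k\cdot\operatorname{Re}\Phi(0)\,k.$$

*Proof.* For $b'<b$,
$$\Phi^{(m)}(0)=\frac{m!}{\pi b'^m}\int_0^{2\pi}e^{-imt}\operatorname{Re}\Phi(b'e^{it})\,dt.$$
Use $|k\cdot Sk|\le\bar k\cdot Sk$ for real $S\succeq0$, apply the mean value property, and let $b'\uparrow b$. ∎

## 3 Main theorem

At complex points, we express an upper bound on a matrix as a lower bound on the real part of its inverse.

**Theorem 4.** *There is a universal constant $c>0$ with the following property. Let $A,B,G\succ0$ satisfy $GAG=B$. Suppose that $W$ extends holomorphically to $\mathcal T_r(G^{-1})$ with*
$$\operatorname{Re}\nabla^2W\succeq B^{-1},$$
*and that one of the following holds.*

1. *$P=\mathcal N(0,A)$.*
2. *For some $\ell>0$, we have $\nabla^2\varphi\succeq\ell G$ on $\mathbb R^d$, and $V$ extends holomorphically to $\mathcal T_{r/\sqrt\ell}(G)$, with invertible Hessian satisfying $\operatorname{Re}[(\nabla^2V)^{-1}]\succeq A$.*

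*Then $\varphi$ extends holomorphically to $\mathcal T_{cr}(G)$, where its Hessian is invertible and*
$$\operatorname{Re}[(\nabla^2\varphi)^{-1}]\succeq G^{-1}.$$

Equality holds for $P=\mathcal N(0,A)$ and $Q=\mathcal N(0,B)$. Appendix B shows that the radius is optimal up to the value of $c$. In the second case, Theorem 1 applied to the inverse map supplies $\ell$ whenever $V$ is strongly convex and $\nabla^2W$ is bounded on $\mathbb R^d$.

Replacing $P$, $Q$ and $\varphi$ by $(G^{1/2})_\sharp P$, $(G^{-1/2})_\sharp Q$ and $\varphi(G^{-1/2}\,\cdot)$, we may assume that $G=I$ and $A=B$. We first prove the second case, and obtain the first by approximation. Write $H=\nabla^2\varphi$ and $T=\nabla^3\varphi$. By Theorem 3,
$$\ell I\preceq H\preceq I\quad\text{on }\mathbb R^d.$$
We set $M=6/r$. The letter $\theta$ denotes a sufficiently small universal constant, and $O(\cdot)$ hides only universal constants.

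### 3.1 The domain of continuation

Fix $\lambda\in[1/2,1)$ and let $K=H^{-1}-\lambda I$, which is positive definite on $\mathbb R^d$. For $z=x+i\xi$, write $z_t=x+it\xi$ and $\|\xi\|_x^2=\xi\cdot H(x)\xi$.

Let $\mathcal U$ be the set of $z$ with $\|\xi\|_x<r/4$ such that $\varphi$ continues analytically along $(z_t)_{0\le t\le1}$, with invertible Hessian and
$$\bigl\|K(x)^{-1/2}\bigl(K(z_t)-K(x)\bigr)K(x)^{-1/2}\bigr\|<\theta\qquad(0\le t\le1).\tag{2}$$
This set is open and connected, it contains $\mathbb R^d$, and the continuations define a holomorphic function on it. Our aim is to show that it contains a tube.

Let $z\in\mathcal U$. By (2) and $K(x)\preceq H(x)^{-1}$,
$$(1-\theta)K(x)\preceq\operatorname{Re}K(z)\preceq(1+\theta)K(x),\qquad \|H(x)^{-1/2}H(z)H(x)^{-1/2}-I\|\le2\theta.\tag{3}$$
Put $y=\nabla\varphi(z)$ and $\eta=\operatorname{Im}y$. Since $y-\nabla\varphi(x)=i\int_0^1H(z_t)\xi\,dt$, we have
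$$|y-\nabla\varphi(x)|<r/2,\qquad|\xi|<r/(4\sqrt\ell),\qquad\eta=\int_0^1\operatorname{Re}H(z_t)\,\xi\,dt.\tag{4}$$
In particular $V(z)$ and $W(y)$ are defined, and (1) holds on $\mathcal U$.

We measure the distance to $\mathbb R^d$ by $\rho(z)=\sqrt{\xi\cdot\eta}$. By (3) and (4),
$$\rho(z_t)=(1+O(\theta))\,t\|\xi\|_x,\qquad\frac{d}{dt}\rho(z_t)=(1+O(\theta))\|\xi\|_x\qquad(t>0).\tag{5}$$

At each $z\in\mathcal U$ we have two positive definite Hermitian forms,
$$N(h)=\operatorname{Re}(\bar h\cdot Hh),\qquad N_\lambda(h)=N(h)-\lambda|Hh|^2=\overline{Hh}\cdot(\operatorname{Re}K)Hh.$$
The quantity to be estimated is the continuous function
$$R(z)=\max\bigl\{|T[h,h,g]|:\ h,g\in\mathbb C^d,\ N_\lambda(h)=N(g)=1\bigr\}.$$
It measures the rate of change of $K$ relative to $\operatorname{Re}K$. For real $x$, let $R_0(x)$ be the same maximum over real $h,g$. Splitting $g$ into real and imaginary parts, and diagonalizing the resulting real forms in $h$, gives $R(x)\le\sqrt2R_0(x)$.

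### 3.2 Differentiating the equation

Fix $(z,h,g)\in\mathcal U\times\mathbb C^d\times\mathbb C^d$. Choose a real basis $u_1,\dots,u_d$ that is orthonormal for $\operatorname{Re}H$ and diagonalizes $\operatorname{Im}H$. Then $u_a\cdot Hu_b=\omega_a^2\delta_{ab}$, where $\omega_a=1+O(\theta)$ and $|\omega_a|\ge1$. Set
$$v_a=u_a/\omega_a,\qquad J_h=H^{-1}T[h,\cdot,\cdot],\qquad h_a=-\tfrac12J_hv_a,\qquad g_a=-\tfrac12J_gv_a.$$
Note that $\sum_av_av_a^{\mathsf T}=H^{-1}$ and $Hv_a=\omega_a(\operatorname{Re}H)u_a$.

Let $D_a$ and $D_0$ be the real directional derivatives on $\mathbb C^{3d}$ along the *constant* vectors
$$(v_a,h_a,g_a)\qquad\text{and}\qquad-\bigl(\nabla W(y),\ \nabla^2W(y)Hh,\ \nabla^2W(y)Hg\bigr),$$
respectively. Define
$$\mathcal A=D_0+\sum_{a=1}^dD_a^2.$$
These operators are evaluated only at the chosen point. If a smooth real function $f$ has a local maximum there, then $\mathcal Af\le0$.

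For real $f$, let $\partial_af=D_af-iD_a'f$, where $D_a'$ is the derivative along $i(v_a,h_a,g_a)$. Write $Df$ and $\partial f$ for the vectors indexed by $a=1,\dots,d$, so that $\operatorname{Re}\partial f=Df$. For holomorphic $F,p,q$,
$$\partial_a\log|F|=\frac{D_aF}F,\qquad\partial_a\operatorname{Re}(\bar p\cdot q)=\bar p\cdot D_aq+\bar q\cdot D_ap,\qquad\partial_a\operatorname{Im}p=-iD_ap.$$

Finally, put $F=T[h,h,g]$, $k=Hh$ and $m=\nabla^2V(z)h$. The slack in the curvature hypotheses is
$$\mathcal E=\bar k\cdot\bigl(\operatorname{Re}\nabla^2W-A^{-1}\bigr)k+\bar m\cdot\bigl(\operatorname{Re}[(\nabla^2V)^{-1}]-A\bigr)m\ \ge0.$$

**Lemma 2.** *At the chosen point, the following hold.*

* *(a) $|\mathcal AF|\le2\sum_a|T[h_a,h_a,g]|+M\mathcal E\,N(g)^{1/2}$.*
* *(b) $\mathcal AN_\lambda(h)\le-\mathcal E-2\sum_aN(h_a)$ and $\mathcal AN(g)\le-2\sum_aN(g_a)$.*
* *(c) $|\partial N_\lambda(h)|\le2R\,N_\lambda(h)$ and $|\partial N(g)|^2\le O(\theta^2)N(g)\sum_aN(g_a)$. If $z,h,g$ are real, then $R$ may be replaced by $R_0$, and $\partial N(g)=0$.*
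* *(d) If $z$ is not real, then $\mathcal A\rho\le0$ and $\partial\rho=-ie+O(\theta)$ for a real unit vector $e$.*

*Proof.* Let $Lf=\operatorname{tr}(H^{-1}\nabla^2f)-\nabla W(y)\cdot\nabla f$, and denote derivatives of $\varphi$ in constant directions by subscripts. Taking the logarithmic derivative of (1), and differentiating twice more, gives
$$\begin{aligned}
L\varphi_p&=-\nabla V\cdot p,\\
L\varphi_{ph}&=\operatorname{tr}(J_pJ_h)+\nabla^2W[Hp,k]-\nabla^2V[p,h],\\
L\varphi_{hhh}&=3\operatorname{tr}(J_hH^{-1}\nabla^2\varphi_{hh})-2\operatorname{tr}J_h^3+3\nabla^2W[k,\nabla\varphi_{hh}]+\nabla^3W[k,k,k]-\nabla^3V[h,h,h].
\end{aligned}$$

(a) By the definition of $\mathcal A$,
$$\mathcal A\,T[h,h,h]=L\varphi_{hhh}+6\sum_a\nabla^2\varphi_{hh}[v_a,h_a]+6\sum_aT[h,h_a,h_a]-3\nabla^2W[k,\nabla\varphi_{hh}].$$
The second term equals $-3\operatorname{tr}(J_hH^{-1}\nabla^2\varphi_{hh})$ and the third equals $\frac32\operatorname{tr}J_h^3$. Hence
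$$\mathcal A\,T[h,h,h]=-\tfrac12\operatorname{tr}J_h^3+\nabla^3W[k,k,k]-\nabla^3V[h,h,h].$$
The directions attached to $h$ depend linearly on $h$, so we may replace $h$ by $h+tg$ and compare coefficients of $t$. Since $\operat0name{}$ $\operatorname{tr}(J_h^2J_g)=4\sum_aT[h_a,h_a,g]$, we obtain
$$\mathcal AF=-2\sum_aT[h_a,h_a,g]+\nabla^3W[k,k,Hg]-\nabla^3V[h,h,g].$$

Now apply Lemma 1 to
$$\nabla^2W(y+\zeta Hg)-A^{-1}\ \text{ with the vector }k,\qquad\nabla^2V(z+\zeta g)^{-1}-A\ \text{ with the vector }m.$$
By (4), the radii $r/(2|Hg|)$ and $r/(2\sqrt\ell\,|g|)$ are admissible. The last two terms of $\mathcal AF$ are therefore at most $\frac4r\max\{|Hg|,\sqrt\ell\,|g|\}\,\mathcal E$ in total modulus. We have $|Hg|^2\le2N(g)$ because $N_\lambda\ge0$, and $\ell|g|^2\le2N(g)$ by (3). Since $4\sqrt2<6$, this proves (a).

(b) We have $D_ah=h_a$, $\mathcal Ah=-\nabla^2W\,k$, and
$$D_ak=T[h,v_a,\cdot]+Hh_a=-Hh_a.$$
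For a constant vector $p$,
$$\mathcal A(p\cdot k)=L\varphi_{ph}+2\sum_aT[p,v_a,h_a]-\nabla^2W[Hp,k]=-p\cdot m,$$
because the middle term equals $-\operatorname{tr}(J_pJ_h)$. The product rule, applied to $N_\lambda(h)=\operatorname{Re}(\bar k\cdot h)-\lambda|k|^2$, gives
$$\mathcal AN_\lambda(h)=-\mathcal E-\bigl(\bar k\cdot A^{-1}k+\bar m\cdot Am-2\lambda\operatorname{Re}(\bar k\cdot m)\bigr)-2\sum_a\bigl(N(h_a)+\lambda|Hh_a|^2\bigr).$$
The first bracket is nonnegative. This proves the first inequality, and the same computation with $\lambda=0$ proves the second.

(c) The formula for $D_ak$, applied to $g$, gives $\partial_aN(g)=-2i\,\bar g\cdot(\operatorname{Im}H)g_a$. With (3), this proves the claims about $N(g)$. Similarly,
$$\partial_aN_\lambda(h)=2q\cdot Hh_a=-T[h,q,v_a],\qquad q=(\lambda I+i\operatorname{Im}K)\bar k.$$
Here $Hq=\bar k-H(\operatorname{Re}K)\bar k$. Since $0\prec\operatorname{Re}K\preceq\operatorname{Re}(H^{-1})$, we have $\|(\operatorname{Re}K)^{1/2}H(\operatorname{Re}K)^{1/2}\|\le1$. Therefore $N_\lambda(q)\le4N_\lambda(h)$. By polarization and the orthonormality of the $u_a$ for $N$,
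$$\sum_a|T[h,q,v_a]|^2\le\max_{N(p)=1}|T[h,q,p]|^2\le R^2N_\lambda(h)N_\lambda(q).$$
If $z$ and $h$ are real, this argument uses only real vectors.

(d) Since $\mathcal Az=-\nabla W(y)$ and $\mathcal Ay=-\nabla V(z)$,
$$\mathcal A(\rho^2)=-\eta\cdot\operatorname{Im}\nabla W(y)-\xi\cdot\operatorname{Im}\nabla V(z)+2\sum_a\operatorname{Im}(\omega_a^{-1})\operatorname{Im}\omega_a.$$
Each term of the sum is nonpositive. So are the first two terms, as one sees by integrating $\operatorname{Re}\nabla^2W\succeq0$ and $\operatorname{Re}\nabla^2V\succeq0$ along vertical segments. Concavity of the square root gives $\mathcal A\rho\le0$.

Next, $\partial_a(\rho^2)=-i(\eta_a/\omega_a+\omega_a\xi_a)$, where $\eta_a=\eta\cdot u_a$ and $\xi_a=(\operatorname{Re}H)\xi\cdot u_a$. By (3)–(5), the real vector $(\xi_a)$ has length $(1+O(\theta))\rho$ and is within $O(\theta)\rho$ of $(\eta_a)$. Dividing by $2\rho$ completes the proof. ∎

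These estimates combine at a maximum point as follows.

**Lemma 3.** *Let $f$ be a smooth real function near $z\in\mathcal U$.*

*(a) If $\log R-f$ has a local maximum at $z$ and $R(z)\ge M$, then at $z$,*
$$|\operatorname{Im}\partial f|^2\le24R^2+8|Df|^2+2\mathcal Af.$$

*(b) If $z$ is real, $\log R_0-f$ has a local maximum on $\mathbb R^d$ at $z$, and $R_0(z)\ge M$, then at $z$,*
$$\tfrac14(1-\lambda)^2R_0^2\le4R_0|Df|+|Df|^2+\mathcal Af.$$

*Proof.* (a) Choose $h,g$ attaining $R(z)$, with $N_\lambda(h)=N(g)=1$. Then
$$\Xi=\log|F|-\log N_\lambda(h)-\tfrac12\log N(g)-f$$
has a local maximum at $(z,h,g)$. Put
$$X=\partial N_\lambda(h),\qquad Y=\partial f,\qquad Z=\tfrac12\partial N(g),\qquad S=\sum_aN(g_a).$$
The first-order condition is $DF/F=X+Y+Z$. Since $|F|=R\ge M$ and $|T[h_a,h_a,g]|\le R\,N(h_a)$, Lemma 2(a,b) gives
$$|\mathcal AF/F|\le2\sum_aN(h_a)+\mathcal E\le-\mathcal AN_\lambda(h).$$
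Consequently,
$$0\ge\mathcal A\Xi\ge S+|\operatorname{Im}(X+Y+Z)|^2-|\operatorname{Re}(X+Y+Z)|^2+|\operatorname{Re}X|^2.\tag{6}$$
By Young's inequality, the right side is at least
$$S+\tfrac12|\operatorname{Im}Y|^2-4|\operatorname{Re}Y|^2-3|X|^2-6|Z|^2.$$
Lemma 2(c) gives $|X|\le2R$ and, for small $\theta$, $6|Z|^2\le S$. This proves (a).

(b) At a real triple $(z,h,g)$, all the directions defining $\mathcal A$ are real. The same argument in real variables gives (6) with $X$ real, $Y=Df$ and $Z=0$. Thus $S\le4R_0|Df|+|Df|^2+\mathcal Af$. Also $H\preceq I$ implies $N(h)\le(1-\lambda)^{-1}$, so
$$S=\frac14\sum_{a,b}T[g,u_a,u_b]^2\ge\frac14\Bigl(\frac{T[h,h,g]}{N(h)}\Bigr)^2\ge\frac14(1-\lambda)^2R_0^2.\qquad∎$$

### 3.3 The estimate at real points

Normalize $\varphi$ so that $\min_{\mathbb R^d}\varphi=0$. For large $n$, define the cutoff
$$\chi(z)=\bigl(1-\varphi(x)/n\bigr)_+,\qquad x=\operatorname{Re}z.$$
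It has compact support in $x$. We claim that for every $\delta>0$ and all sufficiently large $n$,
$$|\partial\chi|\le\delta\quad\text{and}\quad\mathcal A\chi\ge-\delta^2\qquad\text{on }\mathcal U\cap\{\chi>0\}.\tag{7}$$

Put $p=\nabla\varphi(x)$. Since $|p|^2\le2\varphi(x)\le2n$, we get $|\partial\chi|^2=n^{-2}\sum_a|p\cdot v_a|^2\le4/(\ell n)$. Also $n\mathcal A\chi\ge-2d+p\cdot\operatorname{Re}\nabla W(y)$. Integrating $\operatorname{Re}\nabla^2W\succeq A^{-1}$ from $y-p$ to $y$ gives
$$p\cdot\operatorname{Re}\nabla W(y)\ge p\cdot\operatorname{Re}\nabla W(y-p)+p\cdot A^{-1}p.$$
The right side is bounded below on $\mathcal U$, because $|y-p|<r/2$. This proves (7).

**Lemma 4.** *On $\mathbb R^d$ we have $R_0\le M$, and hence $R\le\sqrt2M$.*

*Proof.* Suppose that the maximum of $\chi R_0$ exceeds $M$. At a maximum point, Lemma 3(b) with $f=-\log\chi$ gives
$$\tfrac14(1-\lambda)^2(\chi R_0)^2\le4\delta\,\chi R_0+3\delta^2.$$
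This is impossible for small $\delta$. Hence $\chi R_0\le M$ for all large $n$, and we let $n\to\infty$. ∎

### 3.4 The estimate at complex points

Set $s_0=\theta/(32M)$, and take $n$ so large that (7) holds with $\delta=\theta/s_0$. For $0<s\le s_0$, define
$$\Omega_s=\{z\in\mathcal U:\rho<s\chi\},\qquad\tau=\frac{\rho}{s\chi}.$$
Call $s$ *good* if $\Omega_s$ is contained in a compact subset of $\mathcal U$. Every positive number below a good one is good.

**Lemma 5.** *If $s$ is good, then $R\le2M(1-\tau)^{-1/2}$ on $\Omega_s$. Moreover, for $z\in\Omega_s$ the norm in (2) is at most $\theta/2$.*

*Proof.* Let $\mu(s)=\sup_{\Omega_s}R\sqrt{1-\tau}$. This function is continuous on the interval of good $s$. By Lemma 4, it is less than $2M$ for small $s$.

Suppose that $\mu(s)>2M$. A maximizing sequence has a limit point $z\in\mathcal U$ with $R(z)>2M$, so $z$ is not real. Then $\rho(z)>0$ and $\chi(z)>0$, and the supremum is attained at $z$, with $0<\tau(z)<1$.

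Differentiating $s\chi\tau=\rho$ and using Lemma 2(d) and (7), we find
$$\partial\tau=\frac{-ie+O(\theta)}{s\chi},\qquad|D\tau|=\frac{O(\theta)}{s\chi},\qquad\mathcal A\tau\le\frac{\delta^2+2\delta|D\tau|}{\chi}\le\frac{O(\theta^2)}{(s\chi)^2}.$$
Take $f=-\frac12\log(1-\tau)$ and $b=1/(s\chi(1-\tau))$. Then
$$|\operatorname{Im}\partial f|=(\tfrac12+O(\theta))\,b,\qquad|Df|=O(\theta)\,b,\qquad\mathcal Af\le O(\theta^2)\,b^2.$$
For small $\theta$, Lemma 3(a) yields $R(z)\ge b/20$. Hence $\mu(s)\ge1/(20s)\ge5M$. Thus $\mu$ takes no value in $(2M,5M)$, and continuity forces $\mu\le2M$.

For the second claim, note that $\frac d{dt}K(z_t)=-iH^{-1}T[\xi,\cdot,\cdot]H^{-1}$. By the definition of $R$, (3) and (5),
$$\Bigl\|K(x)^{-1/2}\,\frac{dK(z_t)}{dt}\,K(x)^{-1/2}\Bigr\|\le2R(z_t)\|\xi\|_x\le4R(z_t)\frac{d\rho(z_t)}{dt}.$$
The cutoff is constant along the segment. The integral over $t$ is therefore at most
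$$8Ms\int_0^1(1-\tau)^{-1/2}\,d\tau=16Ms\le\theta/2.\qquad∎$$

The integrable singularity in Lemma 5 also allows us to continue $\varphi$ across the boundary. This step is qualitative, and we prove it in Appendix A.

**Lemma 6.** *Every $s\in(0,s_0)$ is good.*

### 3.5 Conclusion of the proof

*Proof of Theorem 4.* **Second case.** Let $\|\xi\|_x<s_0\chi(x)/2$. By (5), as long as $z_t$ belongs to $\mathcal U$ and $t\le1$, it belongs to one fixed $\Omega_s$ with $s<s_0$. By Lemma 6, it therefore cannot leave $\mathcal U$.

The set $\mathcal U$ does not depend on $n$, and $\|\xi\|_x\le|\xi|$. Letting $n\to\infty$, we conclude that $\mathcal U\supset\mathcal T_{cr}$ with $c=\theta/384$. On this tube, (3) gives $\operatorname{Re}(H^{-1})\succeq\lambda I$. The radius does not depend on $\lambda$, so we may let $\lambda\uparrow1$.

**First case.** Write $W(y)=\frac12y\cdot A^{-1}y+U(y)$. On $\mathbb R^d$, define
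$$U_j(y)=\min_p\bigl\{U(p)+\tfrac j2|y-p|^2\bigr\}.$$
We check that $U_j$ extends to $\mathcal T_r$ with $\operatorname{Re}\nabla^2U_j\succeq0$.

On $\mathcal T_r$, the Jacobian of $E(p)=p+\nabla U(p)/j$ has real part at least $I$. Hence $E$ is open and $|E(p)-E(p')|\ge|p-p'|$. Taking $p'=\bar p$ gives $|\operatorname{Im}E(p)|\ge|\operatorname{Im}p|$. These inequalities show that $E(\mathcal T_r)\cap\mathcal T_r$ is also closed in $\mathcal T_r$, so $E^{-1}$ is defined on all of $\mathcal T_r$. The map $\nabla U\circ E^{-1}$ extends $\nabla U_j$. Its Jacobian is
$$j\bigl(I-(I+\nabla^2U/j)^{-1}\bigr),$$
which is symmetric and has positive semidefinite real part, as required.

Let $Q_j\propto\exp(-\frac12y\cdot A^{-1}y-U_j)$, with Brenier potential $\varphi_j$. Since $\nabla^2U_j\preceq jI$ on $\mathbb R^d$, Theorem 1 for the inverse map gives $\nabla^2\varphi_j\succeq\ell_jI$ for some $\ell_j>0$. A quadratic $V$ satisfies the remaining hypothesis of the second case for every $\ell$. Hence $\operatorname{Re}[(\nabla^2\varphi_j)^{-1}]\succeq I$ on $\mathcal T_{cr}$, and in particular $\|\nabla^2\varphi_j\|\le1$ there.

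Since $U_j\uparrow U$, the maps $\nabla\varphi_j$ converge to $\nabla\varphi$ in probability. By Montel's theorem and the identity theorem, they converge locally uniformly on the tube to a holomorphic extension of $\nabla\varphi$. By Hurwitz's theorem, its Jacobian determinant has no zeros, so the inequality passes to the limit. ∎

*Proof of Theorem 2.* Take $A=I$, $B=\alpha^{-1}I$ and $G=\alpha^{-1/2}I$, and apply Theorem 4 with radius $\alpha^{1/4}r$. On $\mathcal T_{cr\sqrt\alpha}$ we get $\operatorname{Re}(H^{-1})\succeq\sqrt\alpha\,I$. Hence $\|H\|\le\alpha^{-1/2}$ and $\operatorname{Re}H\succ0$. The tube is convex, so the first inequality gives the Lipschitz bound and the second gives injectivity. ∎

## 4 Consequences at real points

Theorem 3 states that the gap $G-\nabla^2\varphi$ is nonnegative. Theorem 4 shows that this gap also controls the rest of the Taylor series.

**Theorem 5.** *Under the hypotheses of Theorem 4, let $\Phi$ denote either $\nabla^2\varphi$ or $G-\nabla^2\varphi$. For all $x,x',h,g\in\mathbb R^d$ and $m\ge1$,*
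$$\bigl|\nabla^{m+2}\varphi(x)[h,h,g,\dots,g]\bigr|\le2\,m!\,\Bigl(\frac{|G^{1/2}g|}{cr}\Bigr)^m\,h\cdot\Phi(x)h,$$
*and*
$$\Phi(x')\preceq\exp\Bigl(\frac{2|G^{1/2}(x'-x)|}{cr}\Bigr)\,\Phi(x).$$

*Proof.* Theorem 4 implies $\operatorname{Re}H\succ0$ and $\|G^{-1/2}HG^{-1/2}\|\le1$ on $\mathcal T_{cr}(G)$. Thus $\operatorname{Re}\Phi\succeq0$ there for both choices. Lemma 1 applied to $\zeta\mapsto\Phi(x+\zeta g)$ gives the first inequality. The case $m=1$ and Grönwall's lemma along $[x,x']$ give the second. ∎

So if the Gaussian bound is nearly attained at one point in a direction $h$, it is nearly attained in that direction on a neighbourhood of dimension-free size. In the setting of Theorem 2, one of the two values of $h\cdot\Phi h$ is at most $\frac12\alpha^{-1/2}|h|^2$. This yields
$$\sup_{x\in\mathbb R^d}\ \sup_{|h|=1}\bigl|\nabla^{m+2}\varphi(x)[h,\dots,h]\bigr|\le\frac{m!}{\sqrt\alpha\,(cr\sqrt\alpha)^m}\qquad(m\ge0).$$

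We next give some targets to which these results apply. Consider
$$W(y)=\tfrac12\,y\cdot Sy+\sum_{j=1}^nw_j(a_j\cdot y)+\text{const},\qquad S\succeq\alpha I,\quad|a_j|\le1.$$
The hypothesis of Theorem 2 holds as soon as each $w_j$ is holomorphic with $\operatorname{Re}w_j''\ge0$ on $\{|\operatorname{Im}t|<r\}$.

* For $w_j(t)=\log(1+e^t)-b_jt$ or $w_j(t)=e^t-b_jt$, one may take $r=\pi/2$. These are the posteriors of logistic and Poisson regression. The radius of analyticity depends on neither the dimension nor the number of observations.
* For $w_j(t)=b_j\cosh t$ with $b_j\ge0$, one may again take $r=\pi/2$. This covers massive lattice sinh-Gordon measures.
* For the lattice $\phi^4$ potential $\frac12y\cdot Sy+\sum_jy_j^4$ with $S\succeq2\alpha I$, the bound $\operatorname{Re}(12t^2)\ge-12(\operatorname{Im}t)^2$ verifies the hypothesis directly, with $r=\sqrt{\alpha/12}$.

## 5 Discussion

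The Gaussian transport map remains extremal on a complex tube whose radius does not depend on the dimension. We have not optimized $c$, and we do not know whether it can be taken equal to $1$. For non-Gaussian sources, our radius involves the lower bound $\ell$.

We have also not treated positive regularization. There, $\exp(\varphi_\varepsilon/\varepsilon)$ is entire. An analogue of Theorem 2 would be a statement of Lee–Yang type: this function has no zeros in a tube whose radius is independent of both $\varepsilon$ and $d$.

## Appendix A. Proof of Lemma 6

We follow the method of Zerner [19] and Tsuno [16] for continuing solutions across a non-characteristic boundary. It uses the Cauchy–Kovalevskaya theorem in the uniform form given by the method of majorants.

*Suppose that a holomorphic germ $u$ at $0\in\mathbb C^d$ solves*
$$u_{dd}=\mathcal F\bigl(w,\nabla u,(u_{ij})_{(i,j)\ne(d,d)}\bigr),$$
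*where $\mathcal F$ is holomorphic and bounded by $b$ on the polydisc of radius $a$. There is $c'=c'(d,a,b)>0$ with the following property. If $u$ and $u_d$, restricted to $\{w_d=0\}$, extend holomorphically to the unit ball of that hyperplane and are bounded there by $c'$, then the Taylor series of $u$ converges on $\{|w|<c'\}$.*

Let $s_*$ be the supremum of the good values, with $s_*=0$ if there are none. Suppose that $s_*<s_0$.

**Claim.** For every real $x\in\operatorname{supp}\chi$ and every real unit vector $\xi$, there is $t>0$ with $z_t\in\mathcal U$ and $\rho(z_t)>s_*\chi(x)$.

The claim leads to a contradiction. For each $(x,\xi)$, its conclusion persists on a compact neighbourhood, with the same $t$ and with some $s>s_*$ in place of $s_*$. Finitely many such neighbourhoods cover all pairs $(x,\xi)$. Since $\rho$ increases along vertical segments, some $\Omega_s$ with $s>s_*$ is contained in the corresponding compact union of segments. This $s$ is good.

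*Proof of the claim.* It is immediate if $s_*\chi(x)=0$. Otherwise, let $z_*$ be the first point of the ray outside $\mathcal U$, and put $\tau=\rho/(s_*\chi)$. If the claim fails, the ray stays in $\Omega_{s_*}$ until it reaches $z_*$. Moreover $\tau\uparrow1$ along it, because every $s<s_*$ is good.

Take a point $z'$ on the ray shortly before $z_*$, and put $\kappa=1-\tau(z')$. Below, $C$ may depend on everything except $z'$. By (5), $|z'-z_*|\le C\kappa$.

Letting $s\uparrow s_*$ shows that the conclusions of Lemma 5 hold on $\Omega_{s_*}$. On the part of this set near $z_*$, both $\rho$ and $\chi$ are bounded below. There, the first derivatives of $\tau$ are bounded, while $T$ and the second derivatives of $\tau$ are at most $C(1-\tau)^{-1/2}$.

Let $\Pi=\{w:\nu\cdot w=0\}$, with $|\nu|=1$, be the complex hyperplane on which $d\tau(z')$ vanishes. The formula for $\partial\tau$ in the proof of Lemma 5 gives
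$$\sum_a(\partial_a\tau)^2=-\frac{1+O(\theta)}{(s_*\chi)^2},\qquad\text{and hence}\qquad|\nu\cdot H(z')^{-1}\nu|\ge1/C.\tag{8}$$

Set $\sigma=\kappa^{7/8}$, and consider a segment from $z'$ to $z'+w$, where $w\in\Pi$ and $|w|\le\sigma$. As long as it remains in $\Omega_{(1-\kappa/2)s_*}$, Taylor's formula gives
$$|\tau-\tau(z')|\le C\kappa^{-1/2}\sigma^2=C\kappa^{5/4}<\kappa/4$$
for small $\kappa$. That set has compact closure in $\mathcal U$, so the segment cannot leave it. Hence $\|T\|\le C\kappa^{-1/2}$ on all these segments.

Let $u(w)$ be $\sigma^{-2}$ times the difference between $\varphi(z'+\sigma w)$ and its second-order Taylor polynomial at $w=0$. On the unit ball of $\Pi$, both $u$ and $\nabla u$ are bounded by $C\sigma\kappa^{-1/2}=C\kappa^{3/8}$. With $y'=\nabla\varphi(z')$ and $H'=H(z')$, equation (1) becomes
$$\det(I+H'^{-1}\nabla^2u)=\exp\bigl\{W\bigl(y'+\sigma(H'w+\nabla u)\bigr)-W(y')-V(z'+\sigma w)+V(z')\bigr\}.$$

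Choose unitary coordinates with $w_d=\nu\cdot w$. The left side is affine in $u_{dd}$, with coefficient $\nu\cdot H'^{-1}\nu$ when the other second derivatives vanish. By (3), (4) and (8), we can solve for $u_{dd}$ and obtain an equation of the form above, with $a$ and $b$ independent of $z'$.

For small $\kappa$, the Taylor series of $\varphi$ at $z'$ therefore converges on a ball of radius $c'\kappa^{7/8}$, and this ball contains $z_*$. So $\varphi$ continues analytically through $z_*$. By continuity, $H(z_*)$ is invertible and the norm in (2) is at most $\theta/2$ there. Also $\|\operatorname{Im}z_*\|_x\le2s_0<r/4$. Thus $z_*\in\mathcal U$, a contradiction. ∎

## Appendix B. Sharpness of the radius

Theorem 2 fails for every $c>1$, already when $d=\alpha=1$. Let
$$W_\delta(y)=\tfrac12y^2+\delta w(y)+\text{const},\qquad w''(y)=\frac1{\cosh(\pi y/2r)}.$$
Then $\operatorname{Re}W_\delta''\ge1$ on $\mathcal T_r$, and $W_\delta''$ has a pole at $ir$.

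Suppose that for all $\delta>0$ the maps $\varphi_\delta'$ were holomorphic and $1$-Lipschitz on a fixed strip $\mathcal T_{r'}$ with $r'>r$. By stability and Montel's theorem, they would converge locally uniformly to the identity as $\delta\downarrow0$. For small $\delta$, the inverse map $S_\delta$ would then be holomorphic, with derivative close to $1$, on a neighbourhood of the segment $[0,ir]$. By (1),
$$W_\delta=\tfrac12S_\delta^2-\log S_\delta'+\text{const},$$
so $W_\delta$ would be holomorphic at $ir$, a contradiction.
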